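# A Two-Step Method of Moments for Hierarchical Imitation Learning with Terminating Options

Claude

*Autonomous unpublished manuscript*

**Abstract:** The spectral method of moments for Hierarchical Imitation Learning (HIL) recovers an expert's options from windows of three consecutive time steps. A replay buffer often keeps only shuffled tuples $(s,a,s',a')$. We ask whether the stationary law of such pairs determines the hierarchy, and show that the answer depends on how termination is modeled. If termination is folded into a general high-level policy, no expert with positive probabilities and at least two options is determined by its pairs. If termination is kept, then almost every expert with $\omega\ge2$ options and $\alpha\ge2$ actions is determined exactly when $\omega\ge3$ and $\alpha\ge3$. The positive result requires an environment that meets a support condition and a connectivity condition, and has enough states that can be steered from the others. Options may outnumber actions. In almost every fully connected environment, $\Theta(1+\omega/\alpha)$ states are necessary and sufficient. Given polynomially many steerable states, a one-pass spectral method recovers almost every expert at the parametric rate.

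*Keywords:* Options, Imitation Learning, Method of Moments, Identifiability, Markov Decision Processes.

## 1. INTRODUCTION

In the options framework, an agent follows one low-level policy until that policy terminates, and then calls another (Sutton et al., 1999). *Hierarchical Imitation Learning* (HIL) aims to recover these policies from demonstrations in which the active option is not recorded. In this paper, we determine how short the demonstrations can be.

Expectation-Maximization (EM) methods for HIL process whole trajectories and converge locally (Daniel et al., 2016; Fox et al., 2017; Zhang and Paschalidis, 2021). Nguyen et al. (2023) gave a globally convergent method of moments, building on spectral learning of Hidden Markov Models (HMMs) (Hsu et al., 2012). Their moments span three time steps, and their rank conditions allow no more options than actions. They also simplify the framework by folding termination into an unrestricted high-level policy, since termination affects no observable directly.

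Three steps is the usual requirement for HMMs, because the law of two consecutive observations has many factorizations. Huang et al. (2018) obtain uniqueness from pairs by selecting a factorization of minimum determinant. They need a "sufficiently scattered" emission matrix, which must contain many zeros, and they solve a nonconvex program. Gupta et al. (2016) and Spaeh and Tsourakakis (2023) recover mixtures of Markov chains from two transitions, but there the hidden label never changes. None of these results identifies switching options with positive probabilities from pairs of steps.

Our main contribution is to show that termination supplies what pairs otherwise lack. Under the assumptions of Section 2, we prove the following.

- With folded termination, pairs never identify a positive expert with several options. With explicit termination, they fail for almost every expert with two options or two actions (Theorem 3.1).
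- With explicit termination, at least three options and actions, and $O(1+\omega/\alpha)$ steerable states, pairs identify almost every expert (Theorem 3.7). This order is optimal (Corollary 4.1).
- With polynomially many steerable states, linear algebra recovers almost every expert without initialization (Theorem 3.8).

The window cannot be shortened further. The law of $(s,a,s')$ is reproduced by an expert whose options all follow the average policy.

Our method follows the outline of Gupta et al. (2016): factor the moments, find the change of basis from a linear system, and diagonalize. We cancel the dynamics as Nguyen et al. (2023) do, and diagonalize a random combination as in Hsu and Kakade (2013). Linearization through minors is familiar from tensor decomposition (De Lathauwer, 2006). The new ingredients are the equations that termination imposes, and the proof that they generically have no spurious solutions.

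*Notation:* Bold letters denote vectors and matrices. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for a unit vector, $\mathbf E_{ij}=\mathbf e_i\mathbf e_j^{\mathrm T}$, $\circ$ for the entrywise product, and $\wedge$ for the exterior product. The diagonal $\omega\times\omega$ matrices form the space $\mathcal D$, and the traceless ones among them form $\mathcal D_0$. "Almost every" refers to Lebesgue measure, and "generic" means outside a proper algebraic subset.

## 2. PROBLEM FORMULATION

### 2.1 Folded and Call-and-Return Experts

There are $\zeta$ states, $\omega\ge2$ options and $\alpha\ge2$ actions, and we put $r=\min(\omega,\alpha)$. In state $s$ under option $o$, the expert takes action $a$ with probability $\boldsymbol\Pi^{lo}_s[o,a]$. The environment moves to $s'$ with probability $\boldsymbol\phi_{ss'}[a]$. The next option is then $o'$ with probability $\boldsymbol\Pi^{hi}_{s'}[o,o']$.

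We call the expert *folded* when the $\boldsymbol\Pi^{hi}_s$ are arbitrary stochastic matrices. In the original framework, option $o$ terminates in $s$ with probability $\boldsymbol\beta_s[o]$, and a new option is then drawn from a distribution $\boldsymbol\mu_s$.

**Definition 2.1.** An expert is *call-and-return* if, for every $s$,
$$\boldsymbol\Pi^{hi}_s=\operatorname{diag}(\mathbf 1-\boldsymbol\beta_s)+\boldsymbol\beta_s\boldsymbol\mu_s^{\mathrm T}.\tag{1}$$
Let $\Theta$ be the set of parameters $\theta=(\boldsymbol\Pi^{lo}_s,\boldsymbol\beta_s,\boldsymbol\mu_s)_s$ whose entries all lie in $(0,1)$. It is open in an affine space of dimension $\zeta(\omega\alpha+\omega-1)$.

### 2.2 The HIL Problem for Pairs

The learner sees unordered tuples $(S_t,A_t,S_{t+1},A_{t+1})$, and we call their distribution the *pair law*. The learner knows $\omega$ but need not know the dynamics. We assume the following throughout.

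**Assumption 1** (Common Neighbors). Each vector $\boldsymbol\phi_{ss'}$ is either zero or entrywise positive. In the second case we write $s\to s'$. This directed graph is strongly connected.

**Assumption 2** (Stationarity). The process $(O_t,S_t)$ is stationary.

We write $\boldsymbol\rho_s[o]=P(S_t=s,O_t=o)$ and $p_s=\mathbf 1^{\mathrm T}\boldsymbol\rho_s$. On $\Theta$ the chain is irreducible, so $\boldsymbol\rho_s$ is positive and is a rational function of $\theta$.

**Definition 2.2.** An expert $\theta\in\Theta$ is *identifiable from pairs* if every stationary call-and-return expert with $\omega$ options and the same pair law equals $\theta$, up to one permutation of the options common to all states. The competing expert may have probabilities equal to $0$ or $1$.

The positive results need two more properties of the environment. Let $\kappa=\lceil(\omega-1)/(\alpha-1)\rceil$. Form a bipartite graph with a left and a right copy of each state, joining left $s$ to right $s'$ when $s\to s'$.

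**Assumption 3** (Linkage). The bipartite graph contains a complete subgraph with $\kappa$ vertices on each side, called the *seed*. The other vertices can be ordered so that each has at least $\kappa$ neighbors among the seed and the earlier vertices.

**Definition 2.3.** A set $\mathcal S_0$ of states is *steerable* if the matrix with entries $\boldsymbol\phi_{ss'}[a]$, rows $(s,a)$ for $s\notin\mathcal S_0$, and columns $s'\in\mathcal S_0$ has full column rank.

**Remark 2.1.** Assumption 2 and the support condition in Assumption 1 are those of Nguyen et al. (2023). Their rank assumptions are not imposed. When $\omega\le\alpha$, Assumption 3 says only that the bipartite graph is connected. Subsets of steerable sets are steerable, and Section 4 exhibits large steerable sets.

## 3. TWO-STEP METHOD OF MOMENTS

We first describe what pairs reveal about any expert. We then show how termination removes the remaining ambiguity.

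### 3.1 Moments of Pairs

Define the $\omega\times\alpha$ matrices
$$\mathbf X_s=\operatorname{diag}(\boldsymbol\rho_s)\boldsymbol\Pi^{lo}_s,\qquad \mathbf Y_s=\boldsymbol\Pi^{hi}_s\boldsymbol\Pi^{lo}_s.$$
The vector $\boldsymbol\eta_{s'}=\sum_s\mathbf X_s\boldsymbol\phi_{ss'}$ has entries $P(O_t=o,S_{t+1}=s')$. Stationarity therefore means $\boldsymbol\rho_s^{\mathrm T}=\boldsymbol\eta_s^{\mathrm T}\boldsymbol\Pi^{hi}_s$. Under (1), this becomes
$$\boldsymbol\rho_s=\boldsymbol\eta_s\circ(\mathbf 1-\boldsymbol\beta_s)+(\boldsymbol\eta_s^{\mathrm T}\boldsymbol\beta_s)\boldsymbol\mu_s.\tag{2}$$
The pair law is
$$P(s,a,s',a')=\boldsymbol\phi_{ss'}[a]\,\mathbf Q_{ss'}[a,a'],\qquad \mathbf Q_{ss'}=\mathbf X_s^{\mathrm T}\mathbf Y_{s'}.\tag{3}$$
For a positive expert, the pair law thus determines the dynamics and the blocks $\mathbf Q_{ss'}$ with $s\to s'$. These blocks are unchanged when the factors are replaced by
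$$\tilde{\mathbf X}_s=\mathbf G^{\mathrm T}\mathbf X_s,\qquad\tilde{\mathbf Y}_s=\mathbf G^{-1}\mathbf Y_s\tag{4}$$
for an invertible $\mathbf G$. Part (a) below is the analogue of the known ambiguity for HMMs.

**Theorem 3.1.**

(a) Every folded expert with positive probabilities lies on a curve of distinct folded experts with the same pair law. The curve can be chosen so that $\boldsymbol\Pi^{lo}$ varies, unless all options have the same low-level policy.

(b) If $\omega=2$, the same holds within $\Theta$.

(c) If $\zeta(\alpha-2)<\omega$, and in particular if $\alpha=2$, almost every $\theta\in\Theta$ lies on a curve in $\Theta$ with constant pair law.

**Proof.** (a) Take $\mathbf G$ near $\mathbf I$ with $\mathbf G\mathbf 1=\mathbf 1$. Put $\tilde{\boldsymbol\rho}_s=\mathbf G^{\mathrm T}\boldsymbol\rho_s$, $\mathbf R_s=\operatorname{diag}(\boldsymbol\rho_s)$, $\tilde{\mathbf R}_s=\operatorname{diag}(\tilde{\boldsymbol\rho}_s)$, and
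$$\tilde{\boldsymbol\Pi}^{lo}_s=\tilde{\mathbf R}_s^{-1}\mathbf G^{\mathrm T}\mathbf X_s,\qquad \tilde{\boldsymbol\Pi}^{hi}_s=\mathbf G^{-1}\boldsymbol\Pi^{hi}_s\mathbf R_s^{-1}\mathbf G^{-\mathrm T}\tilde{\mathbf R}_s.$$
Both matrices are positive with unit row sums, and their factors are (4). Moreover $\tilde{\boldsymbol\eta}_s=\mathbf G^{\mathrm T}\boldsymbol\eta_s$, so
$$\tilde{\boldsymbol\eta}_s^{\mathrm T}\tilde{\boldsymbol\Pi}^{hi}_s=\mathbf 1^{\mathrm T}\mathbf G^{-\mathrm T}\tilde{\mathbf R}_s=\tilde{\boldsymbol\rho}_s^{\mathrm T}.$$
Hence $\tilde{\boldsymbol\rho}$ is the new stationary law, and the pair law is unchanged.

Now take $\mathbf G=\mathbf I+\varepsilon\mathbf e_i(\mathbf e_i-\mathbf e_j)^{\mathrm T}$ with $i\ne j$. The entry $\tilde{\boldsymbol\rho}_s[i]=(1+\varepsilon)\boldsymbol\rho_s[i]$ varies, so the experts are distinct. Row $j$ of $\tilde{\boldsymbol\Pi}^{lo}_s$ varies whenever rows $i$ and $j$ of $\boldsymbol\Pi^{lo}_s$ differ.

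(b) The off-diagonal entries of (1) are $\boldsymbol\beta_s[1]\boldsymbol\mu_s[2]$ and $\boldsymbol\beta_s[2]\boldsymbol\mu_s[1]$. Any nearby stochastic matrix is obtained by keeping $\boldsymbol\mu_s$ and adjusting $\boldsymbol\beta_s$. So the curve in (a) can be realized in $\Theta$.

(c) This is a dimension count, given in Appendix A. □

Under Assumption 3, (4) is generically the only ambiguity in the factors.

**Lemma 3.2.** Under Assumption 3, the following holds for almost every $\theta$. The matrices $\mathbf X_s$ of any $\kappa$ states, placed side by side, have rank $\omega$, and so do the $\mathbf Y_s$. Any $\omega\times\alpha$ matrices satisfying $\tilde{\mathbf X}_s^{\mathrm T}\tilde{\mathbf Y}_{s'}=\mathbf Q_{ss'}$ for all $s\to s'$ have the form (4).

**Proof.** Since $\kappa(\alpha-1)+1\ge\omega$, there are $\kappa$ positive stochastic $\omega\times\alpha$ matrices of joint rank $\omega$. Use them as the low-level policies of the given states. Taking $\boldsymbol\beta=\mathbf 0$ gives $\mathbf Y_s=\boldsymbol\Pi^{lo}_s$. Taking $\boldsymbol\beta=\mathbf 1$ and $\boldsymbol\mu$ uniform gives $\mathbf X_s=(p_s/\omega)\boldsymbol\Pi^{lo}_s$. By continuity, in each case some maximal minor is a nonzero rational function on $\Theta$. This proves the rank statement.

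The seed block then has rank $\omega$, so (4) holds on the seed for a unique $\mathbf G$. Each later factor solves a linear system whose coefficient matrix, formed from $\kappa$ earlier factors, has rank $\omega$. The unique solution is the one given by (4). □

### 3.2 Diagonalizable Forms from Termination

Fix a state and drop its index. Let $\mathbf u_i,\mathbf x_i,\mathbf y_i$ be the rows of $\boldsymbol\Pi^{lo},\mathbf X,\mathbf Y$. Let $\mathbf z=\sum_i\mu_i\mathbf u_i$ be the law of the action that follows a termination. With $\mathbf v_i=\mathbf u_i-\mathbf z$ and $c_i=1-\beta_i$, equation (1) gives
$$\mathbf x_i=\rho_i(\mathbf z+\mathbf v_i),\qquad \mathbf y_i=\mathbf z+c_i\mathbf v_i.\tag{5}$$
Thus the lines joining $\mathbf u_i$ to $\mathbf y_i$ all pass through $\mathbf z$. We turn this concurrency into equations that do not involve the unknown $\mathbf z$.

For an $\omega\times\omega$ matrix $\mathbf C$, define
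$$\mathbf W_s(\mathbf C)=\sum_{i,j}C_{ij}\,\mathbf x_i\wedge\mathbf y_j.$$
As an antisymmetric matrix, this is $\mathbf X_s^{\mathrm T}\mathbf C\mathbf Y_s-\mathbf Y_s^{\mathrm T}\mathbf C^{\mathrm T}\mathbf X_s$. For $\alpha\ge3$, let $\bar{\mathbf W}_s\in\mathbb R^3$ list its entries $[2,3]$, $[3,1]$ and $[1,2]$. Set
$$f_s(\mathbf C)=\mathbf W_s(\mathbf C)\wedge\mathbf W_s(\mathbf I),\qquad h_s(\mathbf C,\mathbf C')=\det\big[\bar{\mathbf W}_s(\mathbf C),\bar{\mathbf W}_s(\mathbf C'),\bar{\mathbf W}_s(\mathbf I)\big].$$
The map $f_s$ is linear. The form $h_s$ is bilinear and alternating, so it defines a linear function $h_s(\boldsymbol\Omega)$ on $\Lambda^2(\mathbb R^{\omega\times\omega})$. Computing with the factors (4) gives
$$\tilde{\mathbf W}_s(\mathbf C)=\mathbf W_s(\mathbf G\mathbf C\mathbf G^{-1}).\tag{6}$$

**Lemma 3.3.** For every call-and-return expert with $\alpha\ge3$ and all $\mathbf C,\mathbf C'\in\mathcal D$, we have $f_s(\mathbf C)=0$ and $h_s(\mathbf C,\mathbf C')=0$. For arbitrary $\mathbf C$,
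$$f_s(\mathbf C)=\sum_{i,j}C_{ij}\rho_ic_j\,\mathbf v_i\wedge\mathbf v_j\wedge\mathbf q\wedge\mathbf z,\qquad \mathbf q=\sum_i\rho_i\beta_i\mathbf v_i.\tag{7}$$

**Proof.** By (5),
$$\mathbf x_i\wedge\mathbf y_j=\rho_i\,\mathbf z\wedge(c_j\mathbf v_j-\mathbf v_i)+\rho_ic_j\,\mathbf v_i\wedge\mathbf v_j.\tag{8}$$
In particular $\mathbf x_i\wedge\mathbf y_i=\rho_i\beta_i\mathbf v_i\wedge\mathbf z$. Hence $\mathbf W_s(\mathbf I)=\mathbf q\wedge\mathbf z$, and (7) follows.

For diagonal $\mathbf C$, the bivector $\mathbf W_s(\mathbf C)$ lies in $\mathbb R^\alpha\wedge\mathbf z$. Any two elements of this space have exterior product zero. Its restriction to three coordinates has dimension at most two, so the determinant vanishes. □

To exclude other solutions, we would like to vary the states independently, but stationarity couples them. Let
$$\tau_s=(\boldsymbol\rho_s/p_s,\ \boldsymbol\Pi^{lo}_s,\ \boldsymbol\beta_s,\ \boldsymbol\mu_s).$$
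It lies in the affine space $\mathcal T$ defined by requiring each distribution to sum to one, with no sign constraints. Since $f_s$ and $h_s$ are homogeneous in $\boldsymbol\rho_s$, their zeros depend only on $\tau_s$. We therefore regard them as polynomials on $\mathcal T$.

**Lemma 3.4.** If $\mathcal S_0$ is steerable, any generic property of $(\tau_s)_{s\in\mathcal S_0}\in\mathcal T^{\mathcal S_0}$ holds for almost every $\theta$.

**Proof.** The map $\theta\mapsto(\tau_s)_{s\in\mathcal S_0}$ is rational, so it suffices to show that its image has an interior point. Consider the base point at which all distributions are uniform and $\boldsymbol\beta_s=\mathbf 1/2$. Prescribe nearby values $\tau_s$ for $s\in\mathcal S_0$.

These values fix the action law at each $s\in\mathcal S_0$. Use the uniform action law elsewhere, and let $(p_s)$ be the stationary state law of this memoryless policy. For $s\in\mathcal S_0$, we now know $\boldsymbol\rho_s$ and $\mathbf X_s$. Stationarity at $s$ requires $\boldsymbol\eta_s=(\boldsymbol\Pi^{hi}_s)^{-\mathrm T}\boldsymbol\rho_s$, a vector with sum $p_s$.

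For $s\notin\mathcal S_0$, put
$$\mathbf X_s=\frac{p_s}{\omega\alpha}\mathbf 1\mathbf 1^{\mathrm T}+\boldsymbol\Delta_s,\qquad\mathbf 1^{\mathrm T}\boldsymbol\Delta_s=\mathbf 0.$$
Every such choice gives $\mathbf 1^{\mathrm T}\boldsymbol\eta_{s'}=p_{s'}$ for all $s'$. The requirements on $\mathcal S_0$ thus read
$$\sum_{s\notin\mathcal S_0}\boldsymbol\Delta_s\boldsymbol\phi_{ss'}=\mathbf b_{s'}\qquad(s'\in\mathcal S_0),$$
where each $\mathbf b_{s'}$ has sum zero and tends to zero at the base point. Multiplying by a left inverse of the matrix in Definition 2.3 gives a small solution with zero column sums.

For $s\notin\mathcal S_0$, read $\boldsymbol\rho_s$ and $\boldsymbol\Pi^{lo}_s$ from $\mathbf X_s$, set $\boldsymbol\beta_s=\mathbf 1/2$, and solve (2) for $\boldsymbol\mu_s$. This vector has sum one and is nearly uniform. The resulting expert lies in $\Theta$, has stationary law $\boldsymbol\rho$, and realizes the prescribed values. □

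For $r\ge3$, define the two thresholds
$$m_0=\begin{cases}4\omega-5,&r=3,\\[2pt] \left\lfloor\frac{2(\omega-1)}{r-3}\right\rfloor+1,&r\ge4,\end{cases}\qquad m_1=\begin{cases}\binom{\omega^2-1}{2},&r=3,\\[2pt] t(t-1),&r\ge4,\end{cases}$$
where $t=\lceil\omega/(\lfloor r/2\rfloor-1)\rceil$ when $r\ge4$.

We use the following standard consequence of the fiber dimension theorem, over $\mathbb C$. Consider a constructible family of candidates of dimension at most $e$. Suppose that each candidate satisfies the equations of a state only on a subset of $\mathcal T$ of codimension at least $c$. If $mc>e$, then for generic $(\tau_1,\dots,\tau_m)$ no candidate satisfies all $m$ systems. Indeed, the set of candidates paired with such tuples has dimension at most $e+m(\dim\mathcal T-c)<\dim\mathcal T^m$.

**Lemma 3.5.** Let $r\ge4$, and consider the system $f_s(\mathbf C)=0$ for $s=1,\dots,m$, with $(\tau_1,\dots,\tau_m)$ generic.

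(a) If $m\ge m_0$, every solution of rank one is diagonal.

(b) If $m\ge m_1$, the solution space is $\mathcal D$.

**Proof.** The $\mathbf v_i$ lie in the hyperplane $H$ of vectors with sum zero, and $\mathbf z\notin H$. We may therefore delete the factor $\mathbf z$ from (7).

(a) Work over $\mathbb C$, on the open set where all $\rho_i$ and $c_i$ are nonzero. Fix $\mathbf C=\mathbf g\mathbf w^{\mathrm T}\ne\mathbf 0$. By (7), $f(\mathbf C)=0$ exactly when
$$\sum_i\rho_ig_i\mathbf v_i,\qquad\sum_ic_iw_i\mathbf v_i,\qquad\sum_i\rho_i\beta_i\mathbf v_i\tag{9}$$
are linearly dependent. Put
$$\mathbf F=[\,\boldsymbol\rho\circ\mathbf g,\ \ \mathbf c\circ\mathbf w,\ \ \boldsymbol\rho\circ\boldsymbol\beta,\ \ \boldsymbol\mu\,].$$
The vectors (9) are the first three rows of $\mathbf F^{\mathrm T}\boldsymbol\Pi^{lo}$, each reduced to sum zero by subtracting a multiple of the last row $\mathbf z$. We bound the codimension in four cases.

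1. *$\mathbf F$ has rank four.* The affine map from $\boldsymbol\Pi^{lo}$ to (9) is onto $H^3$. Dependence then has codimension $\alpha-3$.
2. *The first three columns are independent and $\boldsymbol\mu$ lies in their span.* This has codimension at least $\omega-3$.
3. *The first two columns are independent and the third lies in their span.* This case and the next are invariant under scaling $\boldsymbol\rho$, so we may drop its normalization. Then $d_i=c_i/\rho_i$ and $\beta_i$ are free coordinates. The condition is $\boldsymbol\beta\in\operatorname{span}(\mathbf g,\mathbf d\circ\mathbf w)$, of codimension $\omega-2$.
4. *The first two columns are dependent.* Then $\mathbf g$ is parallel to $\mathbf d\circ\mathbf w$. This forces $\mathbf g$ and $\mathbf w$ to have the same support. If that support has size $b$, the codimension is $b-1$.

Up to scaling, candidates with different supports form a family of dimension at most $2\omega-2$. Each imposes codimension at least $r-3$, and $m(r-3)>2\omega-2$.

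Candidates with a common support of size $b\ge2$ form a family of dimension $2b-2$. Each imposes codimension at least $\min(r-3,b-1)$. Since also $m\ge3$, we have $m\min(r-3,b-1)>2b-2$.

Both kinds are therefore excluded. Only $b=1$ remains, and then $\mathbf C$ is diagonal.

(b) Every diagonal matrix is a solution. It suffices to find one tuple for which the system has rank $\omega^2-\omega$.

Let $\mathcal B$ be a set of at most $r-2$ options, and choose distinct $o_1,o_2\notin\mathcal B$. Take $\boldsymbol\mu=\mathbf e_{o_1}$ and $\boldsymbol\beta=\mathbf e_{o_2}/2$. Choose the $\mathbf v_i$ with $i\in\mathcal B\cup\{o_2\}$ independent in $H$, and set the others to zero. For positive $\boldsymbol\rho$, the vector $\mathbf q$ is a nonzero multiple of $\mathbf v_{o_2}$. Equation (7) then gives
$$\rho_iC_{ij}=\rho_jC_{ji}\qquad(i,j\in\mathcal B).$$
Use one such state with uniform $\boldsymbol\rho$ and another with pairwise distinct $\rho_i$. Together they force $C_{ij}=0$ for all distinct $i,j\in\mathcal B$.

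Split the options into $t$ groups of size at most $\lfloor r/2\rfloor-1$, and let $\mathcal B$ run over the unions of two groups. These $t(t-1)$ states eliminate every off-diagonal entry. □

When $r=3$, the map $f_s$ vanishes identically, and we use $h_s$ instead.

**Lemma 3.6.** Let $r=3$, and let $(\tau_1,\dots,\tau_m)$ be generic.

(a) Suppose $m\ge m_0$. If $\mathbf C,\mathbf C'$ are rank-one idempotents with $\mathbf C\mathbf C'=\mathbf C'\mathbf C=\mathbf 0$ and $h_s(\mathbf C,\mathbf C')=0$ for all $s$, then both are diagonal.

(b) Suppose $m\ge m_1$. In the exterior square of the traceless matrices, the common kernel of the $h_s$ is $\Lambda^2\mathcal D_0$.

**Proof.** Appendix B shows that $h(\boldsymbol\Omega)$ vanishes identically on $\mathcal T$ exactly when
$$\boldsymbol\Omega\in\Lambda^2\mathcal D+\mathbf I\wedge\mathbb C^{\omega\times\omega}.\tag{10}$$

(a) The pairs of idempotents in question form one conjugation orbit, of dimension $\omega^2-2-(\omega-2)^2=4\omega-6$. Since $\omega\ge3$, the matrices $\mathbf C,\mathbf C',\mathbf I$ are independent. Working modulo $\mathbf I$, we see that $\mathbf C\wedge\mathbf C'$ satisfies (10) only if both matrices are diagonal. Every other pair imposes codimension at least one, and $m>4\omega-6$.

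(b) The ambient space has dimension $m_1$ and meets the space in (10) in $\Lambda^2\mathcal D_0$. While the common kernel is larger than this, a suitable further state reduces its dimension. Some tuple of $m_1$ states therefore attains the minimal kernel, and so does a generic tuple. □

These lemmas give the main result.

**Theorem 3.7.** Let $\omega\ge3$ and $\alpha\ge3$. Suppose that Assumptions 1–3 hold and that some set of $m_0$ states is steerable. Then almost every $\theta\in\Theta$ is identifiable from pairs.

**Proof.** By Lemma 3.4, almost every $\theta$ satisfies part (a) of Lemma 3.5 or 3.6 on the steerable set. We may also assume the conclusion of Lemma 3.2.

We may further assume that the vectors $\mathbf v_1,\dots,\mathbf v_\omega$ of each state are pairwise independent. To see that this polynomial condition can be met, take $\omega\ge3$ points in general position in a plane of $H$. The origin is an affine combination of them, which supplies $\boldsymbol\mu$.

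Consider a competing expert with the same pair law. By Lemma 3.2, its factors have the form (4). Put $\mathbf C_o=\mathbf G\mathbf E_{oo}\mathbf G^{-1}$. Lemma 3.3 for the competitor, together with (6), gives
$$f_s(\mathbf C_o)=0,\qquad h_s(\mathbf C_o,\mathbf C_{o'})=0$$
for all $s,o,o'$. Hence every $\mathbf C_o$ is diagonal, and $\mathbf G$ is a permutation matrix times a diagonal matrix. Both $\mathbf Y_s$ and $\mathbf G^{-1}\mathbf Y_s$ have unit row sums, so $\mathbf G$ is a permutation matrix.

After relabeling, the two experts share $\mathbf X_s$ and $\mathbf Y_s$. They therefore share $\boldsymbol\rho_s$, $\boldsymbol\Pi^{lo}_s$ and $\boldsymbol\eta_s$. Each satisfies
$$\mathbf y_o-\mathbf u_o=\beta_o(\mathbf z-\mathbf u_o)\tag{11}$$
with its own $\boldsymbol\beta$ and $\mathbf z$. The left side is nonzero, so both points $\mathbf z$ lie on the line through $\mathbf u_o$ and $\mathbf y_o$. These lines have independent directions for any two options, so the two points coincide. Then (11) determines $\boldsymbol\beta_s$, and (2) determines $\boldsymbol\mu_s$. □

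### 3.3 Proposed Method of Moments for Pairs

Given $n$ tuples and an ordering as in Assumption 3, the method is as follows.

**Step 1:** Estimate the pair law and the dynamics by counting. Obtain the blocks $\mathbf Q_{ss'}$ from (3).

**Step 2:** Let the rows of the seed factor $\tilde{\mathbf Y}$ be the $\omega$ leading right singular vectors of the seed block. Compute all other factors by least squares, following the ordering.

**Step 3:** Form $\tilde f_s$ or $\tilde h_s$ from these factors, for all states.

- If $r\ge4$, let $\mathcal N$ be the common kernel of the $\tilde f_s$.
- If $r=3$, compute the common kernel of the $\tilde h_s$ in the exterior square of the traceless matrices. Regard its elements as antisymmetric matrices, and let $\mathcal N$ be spanned by their columns and $\mathbf I$.

**Step 4:** Project a standard Gaussian matrix onto $\mathcal N$ and compute an eigenbasis $\mathbf B$. Scale its columns so that $\mathbf B^{-1}\tilde{\mathbf Y}_1\mathbf 1=\mathbf 1$. Set $\mathbf X_s=\mathbf B^{\mathrm T}\tilde{\mathbf X}_s$ and $\mathbf Y_s=\mathbf B^{-1}\tilde{\mathbf Y}_s$.

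**Step 5:** Obtain $\boldsymbol\rho_s$ and $\boldsymbol\Pi^{lo}_s$ from $\mathbf X_s$. Intersect two of the lines in (11) to find $\mathbf z_s$. Solve (11) for $\boldsymbol\beta_s$ and (2) for $\boldsymbol\mu_s$.

With sampled data, the kernels and spans in Step 3 are replaced by singular subspaces of the known dimensions. These are $\omega$ when $r\ge4$, and $\binom{\omega-1}{2}$ followed by $\omega-1$ when $r=3$. Step 5 then uses least squares.

**Theorem 3.8.** Let $\omega\ge3$ and $\alpha\ge3$. Suppose that Assumptions 1–3 hold and that some set of $m_1$ states is steerable. For almost every $\theta$, the method applied to the exact pair law returns $\theta$, up to relabeling, with probability one. Applied to $n$ tuples, drawn independently or obtained by shuffling the pairs of one stationary trajectory, its error is $O_P(n^{-1/2})$.

**Proof.** With exact input, Step 2 returns factors of the form (4). By (6), Lemmas 3.3 and 3.4, and part (b) of Lemma 3.5 or 3.6,
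$$\mathcal N=\mathbf G^{-1}\mathcal D\,\mathbf G.$$
For $r=3$, this uses that the columns of the elements of $\Lambda^2\mathcal D_0$ span $\mathcal D_0$, because $\dim\mathcal D_0\ge2$.

The random element of $\mathcal N$ has distinct real eigenvalues almost surely. Its eigenvectors are the columns of $\mathbf G^{-1}$ up to scale and order, and Step 4 fixes the scale. Step 5 is the last part of the proof of Theorem 3.7.

Under either sampling scheme, the empirical pair law has error $\varepsilon=O_P(n^{-1/2})$. The graph of transitions is recovered with probability tending to one. The seed block has rank exactly $\omega$, so the output of Step 2 is within $O(\varepsilon)$ of an exact factorization whose seed factor $\tilde{\mathbf Y}$ has orthonormal rows. These factorizations form one orbit of the orthogonal group, which is compact.

The remaining operations extract singular subspaces across a gap, compute eigenvectors of simple real eigenvalues, solve systems of full rank, and divide by nonzero numbers. Each is Lipschitz near its exact input. The joint law of the norm and eigenvalues of the Gaussian projection is the same along the orbit. Hence the Lipschitz constants are bounded in probability, and the final error is $O_P(\varepsilon)$. □

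### 3.4 Performance Discussion

The method reads the data once, and its remaining work is polynomial in $\zeta,\omega,\alpha$. For $r\ge4$, Step 3 has $\zeta\binom{\alpha}{4}$ equations in $\omega^2$ unknowns. For $r=3$, it has $\zeta$ equations in fewer than $\omega^4/2$ unknowns. The steerable set need not be known. An ordering for Assumption 3 is immediate when $\omega\le\alpha$ or when all transitions are possible.

We have $m_0=O(1+\omega/\alpha)$ in all cases, and $m_1=O(1+\omega^2/\alpha^2)$ for $r\ge4$. When $\alpha\ge\omega\ge8$, the values are $m_0=3$ and $m_1=6$.

The guarantees have two limitations. The constant in the error rate depends on the expert and the environment, and we give no uniform bound on it. Also, statements about almost every expert do not cover special families, such as experts with deterministic termination.

## 4. EXAMPLES

We now verify the assumptions for two classes of environments. The results are analytical, and we report no simulations.

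**Corollary 4.1.** Let $\omega,\alpha\ge3$, and consider environments in which every transition has positive probability. If
$$\zeta\ge m_0+\lceil m_0/\alpha\rceil,$$
then in almost every such environment, almost every expert is identifiable from pairs. If $\zeta<\omega/(\alpha-2)$, then in every such environment, almost every expert is not. The number of states required is therefore $\Theta(1+\omega/\alpha)$. Four states suffice when $\alpha\ge\omega\ge8$.

**Proof.** In the first case $\zeta\ge m_0\ge\kappa$, so Assumption 3 holds. For any $m_0$ states, the matrix in Definition 2.3 has at least $m_0$ rows, and its entries range over an open set. It has full column rank almost everywhere, so Theorem 3.7 applies. The second case is Theorem 3.1(c). □

**Corollary 4.2.** Let $3\le\omega\le\alpha$, and let Assumptions 1 and 2 hold. Suppose that $s\to s$ for every state, and that each state is adjacent, in either direction, to at most $d$ others. If $\zeta\ge(d^2+1)m_0$, almost every expert is identifiable from pairs. If $\zeta\ge(d^2+1)m_1$, Theorem 3.8 applies.

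**Proof.** The self-loops and strong connectivity make the bipartite graph connected, which gives Assumption 3. Greedily choose at least $\zeta/(d^2+1)$ states at pairwise undirected distance at least three. Each chosen state has a predecessor outside the chosen set that leads to no other chosen state. The matrix in Definition 2.3 thus contains a nonsingular diagonal submatrix of full width. □

For instance, take a connected grid with four actions, each of which may lead to any adjacent cell or leave the agent in place. Whatever the slip probabilities, 119 cells suffice to identify almost every expert with three or four options.

The smallest case shows what folding discards. For $\omega=\alpha=3$ and any folded expert, write $\pi_{ij}=\boldsymbol\Pi^{hi}_s[i,j]$. Expanding the determinant gives
$$h_s(\mathbf E_{11},\mathbf E_{22})=\rho_1\rho_2\rho_3\,(\det\boldsymbol\Pi^{lo}_s)^2\,(\pi_{12}\pi_{23}\pi_{31}-\pi_{13}\pi_{32}\pi_{21}).$$
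Under (1), the two directions around the cycle of options have equal probability, so the last factor vanishes. Each state contributes this one equation, and seven generic equations determine the six-dimensional change of basis.

With two options there is no such cycle. In particular, the two-option expert simulated by Nguyen et al. (2023) is not determined by its pairs, and their third time step is necessary.

## 5. CONCLUSIONS AND FUTURE WORK

Folding termination into the high-level policy changes what can be learned from short demonstrations. Pairs of steps never determine a positive folded expert with several options. In the environments considered, they determine almost every call-and-return expert with at least three options and three actions, and the number of states we require is of optimal order. It remains open whether steerability can be removed, whether an efficient method exists with $m_0$ rather than $m_1$ steerable states, and whether a similar result holds for deterministic dynamics.

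## Appendix A. PROOF OF THEOREM 3.1(c)

Let $\mathbf x^o,\mathbf y^o\in\mathbb R^{\zeta\alpha}$ be row $o$ of $[\mathbf X_1\cdots\mathbf X_\zeta]$ and of $[\mathbf Y_1\cdots\mathbf Y_\zeta]$. The vector $\bar{\mathbf x}=\sum_o\mathbf x^o$ is the stationary law of $(S_t,A_t)$. It is determined by the $\zeta(\alpha-1)$ free parameters of $P(a\mid s)$.

The matrix of all blocks $\mathbf Q_{ss'}$ is
$$\bar{\mathbf x}(\mathbf y^1)^{\mathrm T}+\mathbf Q^0,\qquad \mathbf Q^0=\sum_{o\ge2}\mathbf x^o(\mathbf y^o-\mathbf y^1)^{\mathrm T}.$$
The matrix $\mathbf Q^0$ has rank at most $\omega-1$, and its rows lie in a fixed space of dimension $\zeta(\alpha-1)$. Stationarity gives
$$\bar{\mathbf x}_{s'}^{\mathrm T}=p_{s'}(\mathbf y^1_{s'})^{\mathrm T}+\sum_s\boldsymbol\phi_{ss'}^{\mathrm T}\mathbf Q^0_{ss'}.$$
So the pair law is a rational function of $P(a\mid s)$ and $\mathbf Q^0$.

If $\omega-1\le\zeta(\alpha-1)$, these quantities range over a set of dimension at most
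$$\zeta(\alpha-1)+(\omega-1)\big(\zeta(2\alpha-1)-\omega+1\big).$$
Subtracting $\dim\Theta$ leaves
$$(\omega-1)\big(\zeta(\alpha-2)-(\omega-1)\big)-\zeta,$$
which is negative by hypothesis.

Otherwise, $\mathbf Q^0$ has at most $\zeta^2\alpha(\alpha-1)\le\zeta\alpha(\omega-2)$ free entries, and the total is again less than $\dim\Theta$.

The Jacobian of the map from $\theta$ to the pair law thus has rank less than $\dim\Theta$. Its rank is constant outside a proper algebraic subset, and the constant rank theorem gives the curves. □

## Appendix B. THE IDENTITIES SATISFIED BY $h$

We prove that $h(\boldsymbol\Omega)\equiv0$ on $\mathcal T$ if and only if (10) holds. Sufficiency follows from Lemma 3.3 and from $h(\mathbf I,\cdot)=0$.

For necessity, write $\boldsymbol\Omega=\sum\Omega_{ij,kl}\,\mathbf E_{ij}\wedge\mathbf E_{kl}$ with $\Omega_{ij,kl}=-\Omega_{kl,ij}$. Restrict to low-level policies supported on the first three actions, so that the $\mathbf v_i$ lie in a plane. Let $[\cdot,\cdot]$ be a determinant on that plane.

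Since $\omega\ge3$, generic $\mathbf v_1,\dots,\mathbf v_\omega$ admit a vector $\boldsymbol\mu$ with sum one and $\sum_i\mu_i\mathbf v_i=\mathbf 0$. Also, $h$ is homogeneous in $\boldsymbol\rho$. Hence $h(\boldsymbol\Omega)$ vanishes for all values of $\mathbf v_i$, $c_i$ and $\rho_i$.

Expand the determinant using (8) and $\mathbf W(\mathbf I)=\mathbf q\wedge\mathbf z$. Up to a nonzero constant,
$$h(\boldsymbol\Omega)=\sum_{i,j,k,l}\Omega_{ij,kl}\,\rho_ic_j[\mathbf v_i,\mathbf v_j]\;\rho_k[c_l\mathbf v_l-\mathbf v_k,\ \mathbf q].$$
Change to the independent variables $\boldsymbol\xi_i=\rho_i\mathbf v_i$, $d_i=c_i/\rho_i$ and $\rho_i$, and write $[ij]=[\boldsymbol\xi_i,\boldsymbol\xi_j]$. The sum becomes
$$\sum_{i,j,k,l}\Omega_{ij,kl}\,d_j[ij]\,\Big[\rho_kd_l\boldsymbol\xi_l-\boldsymbol\xi_k,\ \sum_o(1-\rho_od_o)\boldsymbol\xi_o\Big].$$
Its part of degree two in $\boldsymbol\rho$ must vanish:
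$$\sum_{i,j,k,l,o}\Omega_{ij,kl}\,\rho_k\rho_o\,d_jd_ld_o\,[ij][lo]=0.\tag{B.1}$$

**Coefficient of $\rho_k^2$.** Divide by $d_k$ and extract the coefficient of $d_jd_l$. Different values of $i$ give different multidegrees in the $\boldsymbol\xi$'s, so
$$\Omega_{ij,kl}[ij][lk]+\Omega_{il,kj}[il][jk]=0$$
for all $i,j,k,l$. Suppose $i\ne j$, $k\ne l$ and $i\ne k$. There are three cases.

- If $j=l$, the two terms coincide.
- If $i=l$ or $j=k$, the second term vanishes.
- Otherwise the four indices are distinct, and the two products of brackets are linearly independent.

In every case $\Omega_{ij,kl}=0$.

**Coefficient of $\rho_k\rho_o$ with $k\ne o$.** This is
$$\sum_{i,j,l}d_jd_l[ij]\big(\Omega_{ij,kl}\,d_o[lo]+\Omega_{ij,ol}\,d_k[lk]\big)=0.\tag{B.2}$$
Set $d_k=0$. By the previous step, only terms with $i=k$ survive, and
$$\sum_{j,l\ne k}\Omega_{kj,kl}\,d_jd_l\,[kj][lo]=0.$$
For $j\ne l$, antisymmetry and the Plücker relation show that the coefficient of $d_jd_l$ is
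$$\Omega_{kj,kl}\big([kj][lo]-[kl][jo]\big)=-\Omega_{kj,kl}\,[ko][jl].$$
So $\Omega_{kj,kl}=0$ for $j,l\ne k$, the case $j=l$ following from antisymmetry. We conclude that $\Omega_{ij,kl}=0$ whenever $i\ne j$ and $k\ne l$.

Equation (B.2) now reduces to
$$d_kd_o\,[ko]\sum_{i\ne j}d_j[ij]\,\big(\Omega_{ij,kk}-\Omega_{ij,oo}\big)=0.$$
The polynomials $d_j[ij]$ with $i\ne j$ are linearly independent. Hence, for $i\ne j$, the coefficient $\Omega_{ij,kk}$ is a number $N_{ij}$ that does not depend on $k$. Therefore
$$\boldsymbol\Omega-2\Big(\sum_{i\ne j}N_{ij}\mathbf E_{ij}\Big)\wedge\mathbf I\in\Lambda^2\mathcal D,$$
which is (10). □
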